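\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nc}{N^{\circ}}
\newcommand{\Dc}{D^{\circ}}
\newcommand{\dc}{d_L^{\circ}}

\begin{document}

\title{The Sequence Reconstruction Problem for Binary Circular Sequences over Deletion Channels}
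\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequence reconstruction problem for deletion channels asks for $N(n,d,t)$, the largest intersection of two $t$-deletion balls whose centers are binary sequences of length $n$ at distance at least $d$. For fixed $d\le t$ it has order $n^{t-d}$; for example, Wang, Fang, Li, and Fu proved that $N(n,3,4)=20n-166$ for $n\geq 13$. In this paper, we study the corresponding maximum $\Nc(n,d,t)$ for binary circular sequences, where codewords and outputs are known only up to a cyclic shift. For fixed $2\le d\le t$, we prove that it has order $n^{t-d+1}$ and find its leading coefficient for each parity of $n$. In particular, $\Nc(n,3,4)$ is $\frac{21}{4}n^2+O(n)$ for odd $n$ and $\frac{17}{4}n^2+O(n)$ for even $n$. For $d=1$ and fixed $t$, the order is $n^t/p_0$, where $p_0$ is the least prime factor of $n+1$. We determine $\Nc(n,1,1)$ exactly when $n+1$ is composite and sufficiently large, and show that it is bounded when $n+1$ is prime.
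\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the reconstruction model of Levenshtein~\cite{L1,L2}, one codeword is sent through several noisy channels, and the decoder must identify it from a set of distinct outputs. The model is suited to storage media, such as DNA, from which many noisy reads are available. If the code has length $n$ and minimum distance $d$, and every channel makes $t$ errors, then the number of outputs needed in the worst case is one more than
\begin{equation}
N(n,d,t)=\max\{|B_t(\bx)\cap B_t(\by)| : \bx,\by \text{ have length } n \text{ and distance at least } d\},\label{eq:N}
\end{equation}
where $B_t(\bx)$ is the set of possible outputs for the input $\bx$.

For the binary deletion channel, Levenshtein~\cite{L1} computed $N(n,1,t)$, and Gabrys and Yaakobi~\cite{Gabrys} computed $N(n,2,t)$. Pham, Goyal, and Kiah~\cite{Pham} showed that $N(n,d,t)$ is asymptotic to $\binom{2d}{d}n^{t-d}/(t-d)!$ for fixed $d\le t$; the case $t=d$ was also treated by Alon et al.~\cite{Alon}. Wang, Fang, Li, and Fu~\cite{Wang} proved that $N(n,3,4)=20n-166$ for $n\ge13$. More recently, Sun and Ge~\cite{Sun} considered centers with a constrained number of runs, and Wang, Li, and Fu~\cite{WangQ} considered larger alphabets. Shang and Zhang~\cite{Shang} classified the extremal pairs for $t=d\geq 3$. They also report an exact recurrence for $N(n,d,t)$ at large lengths, due to Fang.

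The proof in~\cite{Wang} works inward from the two ends of the sequences. Its extremal pair differs at both ends, and its key lemmas measure the additive constant that is lost when two sequences have a common prefix or suffix. This leads to the question of how much the ends contribute. \emph{What becomes of $20n-166$, and of $N(n,d,t)$ in general, when the sequences have no ends?} In other words, we take the codewords and the outputs to be circular sequences with no marked starting point, as for a circular DNA molecule.

Circular sequences have been studied in two neighboring models. Narayanan and Ren~\cite{Narayanan} introduced circular trace reconstruction, in which the deletions are random; see also~\cite{Burudgunte}. Luchinin, Puzynina, and Rao~\cite{Luchinin} studied when the set of all subsequences of a given length determines a circular sequence. To our knowledge, the circular analogue $\Nc(n,d,t)$ of~\eqref{eq:N} has not been considered, even for $d=t=1$.

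One might expect the ends to affect only lower-order terms. In this paper, we show that they affect the order of growth. For fixed $2\le d\le t$, we determine $\Nc(n,d,t)$ for binary sequences up to an error $O(n^{t-d})$, and the main term has order $n^{t-d+1}$. For $d=1$, the answer is governed by the divisors of $n+1$. For instance, recovering a circular sequence from single deletions takes $(n+1)/2$ outputs in the worst case when $n$ is large and odd, and a bounded number of outputs when $n+1$ is prime. For ordinary sequences, three outputs always suffice.

The upper bounds rest on a structural result. If two circular sequences at a fixed distance have many longest common subsequences, then both are close to a periodic sequence, and all but boundedly many of these subsequences are obtained by superposing the defects of the two. Alternatives of the form ``few matches or almost periodic'' are known in approximate pattern matching~\cite{BKW,CKW}. Since we also need to describe the common subsequences, we prove our version directly.

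Section~\ref{sec2} fixes the notation and states the main results. Section~\ref{sec3} contains the constructions, and Section~\ref{sec4} the matching upper bounds. Section~\ref{sec5} lists what remains open. Three technical lemmas are proved in the appendices.

\section{Definitions and Preliminaries}
\label{sec2}

All sequences are over $\mathbb{F}_2=\{0,1\}$, and $[n]=\{1,\dots,n\}$. For $\bx=x_1\cdots x_n$, we write $|\bx|=n$ and call $\bx_{[i,j]}=x_i\cdots x_j$ a \emph{substring}. The sequence $\bx$ has \emph{period} $p$ if $x_i=x_{i+p}$ whenever both sides are defined. The concatenation of $m$ copies of $\bw$ is $\bw^m$, and $\bw^\infty=\bw\bw\bw\cdots$. A nonempty sequence is \emph{primitive} if it is not a power of a shorter one. A common subsequence of two sequences is \emph{maximal} if it is not a subsequence of a longer common subsequence. Unless stated otherwise, implied constants depend only on $d$ and $t$.

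Let $D_t(\bx)$ be the set of subsequences of $\bx$ of length $|\bx|-t$, and let $d_L(\bx,\by)$ be the least $t$ with $D_t(\bx)\cap D_t(\by)\neq\emptyset$. From now on, $N(n,d,t)$ refers to these balls and this distance. We recall its known values for comparison.

\begin{theorem}[\cite{L1,Gabrys,Pham,Wang}]
For fixed $1\le d\le t$,
\[
N(n,d,t)=\frac{\binom{2d}{d}}{(t-d)!}\,n^{t-d}-O(n^{t-d-1}).
\]
Moreover, $N(n,d,d)=\binom{2d}{d}$ for $n\ge 4d-2$, $N(n,2,3)=6n-30$ for $n\ge 8$, and $N(n,3,4)=20n-166$ for $n\ge13$.
\end{theorem}

\begin{definition}
Write $\bx\sim\by$ if $\by$ is a cyclic shift of $\bx$. A circular sequence is an equivalence class of $\sim$. Write $\bz\preceq\bx$ if some cyclic shift of $\bz$ is a subsequence of $\bx$. For $\bx,\by\in\mathbb{F}_2^n$, let $\Dc_t(\bx)$ be the set of circular sequences $\bz\preceq\bx$ of length $n-t$, let $\dc(\bx,\by)$ be the least $t$ with $\Dc_t(\bx)\cap\Dc_t(\by)\ne\emptyset$, and let
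\[
\Nc(n,d,t)=\max\{|\Dc_t(\bx)\cap\Dc_t(\by)| : \bx,\by\in\mathbb{F}_2^n,\ \dc(\bx,\by)\ge d\}.
\]
\end{definition}

We denote a circular sequence by any of its representatives. Its substrings and its \emph{runs} (maximal intervals of equal symbols) are read cyclically. For a set $\cZ$ of circular sequences, $\Dc_k(\cZ)$ is the union of the balls $\Dc_k(\bz)$ with $\bz\in\cZ$.

We use two standard facts about periodicity. The second follows from the theorem of Fine and Wilf.

\begin{proposition}[\cite{Lothaire,Fine}]
\label{prp:words}
\mbox{}
\begin{enumerate}
\item If $\bw$ is primitive, then every occurrence of $\bw$ as a substring of $\bw^\infty$ is one of the concatenated copies.
\item If $|\bu|\ge 2P$ and $\bu$ has a period at most $P$, then up to cyclic shift there is exactly one primitive $\bw$ with $|\bw|\le P$ such that $\bu$ is a substring of $\bw^\infty$.
\end{enumerate}
\end{proposition}

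The next bound appears in~\cite{Pham,Alon} for longest common subsequences. The same induction applies to maximal ones.

\begin{proposition}
\label{prp:binom}
Two sequences $\bu,\bv$ of lengths $\ell+a$ and $\ell+b$ have at most $\binom{a+b}{a}$ maximal common subsequences of length $\ell$.
\end{proposition}
\begin{proof}
We use induction on $|\bu|+|\bv|$. The claim is clear if one of $\ell,a,b$ is zero. Let $\bu',\bv'$ be obtained by removing the first symbols. If $u_1=v_1$, then a maximal common subsequence starts with $u_1$, and the rest of it is maximal for $(\bu',\bv')$. If $u_1\ne v_1$, then it is a maximal common subsequence of $(\bu',\bv)$ or of $(\bu,\bv')$, and Pascal's identity gives the bound.
\end{proof}

We now state the main results, beginning with $d\ge2$.

\begin{theorem}
\label{thm:d}
Fix $2\le d\le t$. Put $k=t-d$, $\theta=1-2^{-k-1}$, and
\begin{align*}
C_0&=\frac12\left[\binom{2d}{d}-1-d^2\right]+\frac{2\theta}{(k+1)(k+2)},\\
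C_1&=\frac12\left[\binom{2d}{d}-(d+1)-(d-1)\binom{d+1}{2}\right]+\binom{d+1}{2}\frac{\theta}{k+1}.
\end{align*}
If $e\in\{0,1\}$ and $n-d\equiv e \pmod 2$, then
\[
\Nc(n,d,t)=\frac{C_e}{k!}\,n^{k+1}+O(n^{k}).
\]
\end{theorem}

For $d=1$, let $r_2=2$ and $r_p=2\lfloor (p-1)/2\rfloor$ for $p\ge3$, and define
\[
G_t(r)=r^{t+1}-2(r-1)^{t+1}+(r-2)^{t+1}.
\]

\begin{theorem}
\label{thm:1t}
For fixed $t\ge1$,
\[
\Nc(n,1,t)=\frac{(n+1)^t}{(t+1)!}\,\max_{p\mid n+1,\ p\ge2}\frac{G_t(r_p)}{p^t}+O(n^{t-1}),
\]
where $p$ ranges over all divisors of $n+1$ other than $1$.
\end{theorem}

\begin{theorem}
\label{thm:11}
Let $p_0$ be the least prime factor of $n+1$. If $n+1$ is composite and sufficiently large, then
\[
\Nc(n,1,1)=\frac{n+1}{p_0}+
\begin{cases}
-1, & p_0\in\{2,3\},\\
1, & p_0=5,\\
2, & p_0\ge7.
\end{cases}
\]
If $n+1$ is prime, then $\Nc(n,1,1)$ is at most an absolute constant.
\end{theorem}

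\begin{corollary}
For fixed $t\ge1$, we have $\Nc(n,1,t)=\Theta(n^t/p_0)$, where $p_0$ is the least prime factor of $n+1$.
\end{corollary}
\begin{proof}
For $r\ge2$, the number $G_t(r)$ counts the tuples in $[r]^{t+1}$ that contain both $1$ and $2$. Hence it is nondecreasing in $r$, and
\begin{equation}
r^{t-1}\le G_t(r)\le t(t+1)r^{t-1}.\label{eq:G}
\end{equation}
As $p/2\le r_p\le p$, the main term in Theorem~\ref{thm:1t} is $\Theta(n^t/p_0)$. This gives the upper bound. It also gives the lower bound when $n+1$ is composite, since then $p_0\le\sqrt{n+1}$. When $n+1$ is prime, use $\Nc(n,1,1)\ge1$ and, for $t\ge2$, $\Nc(n,1,t)\ge\Nc(n,2,t)=\Theta(n^{t-1})$.
\end{proof}

\begin{remark}
For large $n$, the first cases of Theorem~\ref{thm:d} compare with the known values as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
(d,t) & N(n,d,t) & \Nc(n,d,t),\ n \text{ even} & \Nc(n,d,t),\ n\text{ odd}\\ \hline
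(2,2) & 6 & n+O(1) & \frac32 n+O(1)\\
(2,3) & 6n-30 & \frac34 n^2+O(n) & \frac98 n^2+O(n)\\
(3,3) & 20 & 5n+O(1) & \frac{11}{2}n+O(1)\\
(3,4) & 20n-166 & \frac{17}{4}n^2+O(n) & \frac{21}{4}n^2+O(n)
\end{array}
\]
\end{remark}

\section{The lower bound}
\label{sec3}

In this section, we construct pairs that attain the values in Theorems~\ref{thm:d}--\ref{thm:11}. In each pair, $\bx$ and $\by$ are obtained from one periodic sequence by introducing different defects. A common subsequence may carry defects of both kinds, and their relative position on the circle is free. This freedom is the source of the extra factor.

Let $\bw$ be primitive of length $p$, and identify the positions of $\bw^m$ with $\mathbb{Z}_{mp}$. A \emph{rotation} is one of the $m$ translations of $\mathbb{Z}_{mp}$ by a multiple of $p$. A \emph{class} (of sets, of runs, and so on) is an orbit under the rotations. For $I\subsetneq\mathbb{Z}_{mp}$, let $\bw^m\setminus I$ be the result of deleting the positions in $I$.

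\begin{definition}
A set $I\subsetneq\mathbb{Z}_{mp}$ is reduced if, for every $i\in I$, the symbol of $\bw^m$ at $i$ differs from the symbol at the first position after $i$ that is not in $I$.
\end{definition}

For $\bw=01$, a set is reduced exactly when no two of its elements are adjacent. Reduced sets serve as normal forms.

\begin{lemma}
\label{lm:normal}
Let $I\subset\mathbb{Z}_{mp}$ and $I'\subset\mathbb{Z}_{m'p}$ be reduced, with $m>|I|+|I'|$. Then $\bw^m\setminus I\sim\bw^{m'}\setminus I'$ if and only if $m=m'$ and $I'$ is a rotation of $I$.
\end{lemma}
\begin{proof}
One direction is clear. Suppose that both sets give the circular sequence $\bz$. At least $m-|I|$ copies of $\bw$ in $\bw^m$ avoid $I$, and they give disjoint occurrences of $\bw$ in $\bz$. At most $|I'|$ of these occurrences are interrupted in $\bw^{m'}$ by a position of $I'$. So one of them is contiguous in $\bw^{m'}$, where it is one of the $m'$ copies by Proposition~\ref{prp:words}.

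Rotate $I$ and $I'$ so that this occurrence is the last copy in both powers. Then $\bw^m\setminus I$ and $\bw^{m'}\setminus I'$ are equal as ordinary sequences. Since the sets are reduced, both embeddings of this sequence in $\bw^\infty$ take each symbol at the earliest available position. The embeddings therefore coincide, so $m=m'$ and $I=I'$.
\end{proof}

\subsection{The construction for $d\ge2$}

Let $k$ and $\theta$ be as in Theorem~\ref{thm:d}. For $0\le e\le d-1$, define
\begin{equation}
S_e=\sum_{b=2}^{d-e}\binom{d+e}{b+e}\binom{d-e}{b},\qquad
C_e=\frac{S_e}{2}+
\begin{cases}
\dfrac{2\theta}{(k+1)(k+2)}, & e=0,\\[2ex]
\dbinom{d+e}{e+1}\dfrac{\theta}{k+1}, & e\ge1.
\end{cases}\label{eq:Ce}
\end{equation}
By Vandermonde's identity, this agrees with Theorem~\ref{thm:d} for $e=0,1$. When $2m=n+O(1)$, we have
\begin{align}
m\binom{2m}{k}&=\frac12\cdot\frac{n^{k+1}}{k!}+O(n^k),\label{eq:c1}\\
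\binom{2m}{k+1}-\binom{m}{k+1}&=\frac{\theta}{k+1}\cdot\frac{n^{k+1}}{k!}+O(n^k),\label{eq:c2}\\
\frac1m\left[\binom{2m}{k+2}-2\binom{m}{k+2}\right]&=\frac{2\theta}{(k+1)(k+2)}\cdot\frac{n^{k+1}}{k!}+O(n^k).\label{eq:c3}
\end{align}

\begin{lemma}
\label{lm:lower}
Fix $2\le d\le t$. Let $n$ be sufficiently large, and let $e\in\{0,1\}$ with $n-d\equiv e\pmod 2$. Define $\bx,\by\in\mathbb{F}_2^n$ as follows:
\begin{itemize}
\item $\bx$ is obtained from $(01)^{(n-d-e)/2}$ by replacing the $2^i$-th copy of $01$ with $001$, for each $i\in[d+e]$;
\item $\by$ is obtained from $(01)^{(n-d+e)/2}$ by replacing the $2^i$-th copy of $01$ with $011$, for each $i\in[d-e]$.
\end{itemize}
Then $\dc(\bx,\by)\ge d$ and $|\Dc_t(\bx)\cap\Dc_t(\by)|\ge C_e\,n^{k+1}/k!-O(n^k)$.
\end{lemma}
\begin{proof}
The sequence $\bx$ has $d$ more zeros than $\by$, so $\dc(\bx,\by)\ge d$.

Fix $b\in[d-e]$, and put $a=b+e$ and $2m=n-d+a+b$. Choose $i_1<\dots<i_a$ in $[d+e]$ and undo all the other replacements in $\bx$. Since $001$ is $0101$ with a one deleted, the result is $(01)^m\setminus I\preceq\bx$, where $I$ consists of $a$ positions of ones with consecutive differences $2(2^{i_{h+1}}-2^{i_h}+1)$. For $a\ge2$, these differences determine $i_1,\dots,i_a$. Hence we obtain $\binom{d+e}{a}$ sets $I$ in distinct classes.

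In the same way, $\by$ gives sets $J$ of $b$ positions of zeros with $(01)^m\setminus J\preceq\by$. For $b\ge2$, they lie in $\binom{d-e}{b}$ distinct classes. All the sets $I$ and $J$ have diameter at most $\Lambda=2^{d+3}$.

If $E\subset\mathbb{Z}_{2m}$ has $a+b+k$ elements and contains a rotation of some $I$ and a rotation of some $J$, then $(01)^m\setminus E\in\Dc_t(\bx)\cap\Dc_t(\by)$. By Lemma~\ref{lm:normal}, it suffices to count classes of reduced sets $E$ of this kind, and different values of $b$ give different sequences.

\textbf{Case 1}: $b\ge2$. Let $E=I\cup J'\cup F$, where $J'$ is a rotation of $J$ and $|F|=k$. We require $I$, $J'$, and the individual points of $F$ to be at mutual distances greater than $\Lambda$, which excludes $O(n^k)$ choices. Then $E$ is reduced. Join two points of $E$ if their distance is at most $\Lambda$. The only components with more than one point are $I$, which lies on ones, and $J'$, which lies on zeros. So the class of $E$ determines $(I,J',F)$, and we obtain $\binom{d+e}{a}\binom{d-e}{b}\,m\binom{2m}{k}-O(n^k)$ classes.

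\textbf{Case 2}: $b=1$ and $e=1$. Let $E=I\cup F$, where $|F|=k+1$, the set $F$ contains a position of a zero, and the same separation is required. Now $I$ is the only component with more than one point. We obtain $\binom{d+1}{2}\big[\binom{2m}{k+1}-\binom{m}{k+1}\big]-O(n^k)$ classes.

\textbf{Case 3}: $b=1$ and $e=0$. Any set $E$ of $k+2$ positions that includes a zero and a one is admissible. All but $O(n^{k+1})$ of these sets are reduced, and a class has at most $m$ members. We obtain at least $\frac1m\big[\binom{2m}{k+2}-2\binom{m}{k+2}\big]-O(n^k)$ classes.

Summing over $b$ and applying \eqref{eq:Ce}--\eqref{eq:c3} proves the lemma.
\end{proof}

\subsection{The construction for $d=1$}

\begin{definition}
Let $n+1=mp$ with $p\ge2$, let $\bw$ be primitive of length $p$, and let $U\ne V$ be two classes of runs of the circular sequence $\bw^m$. Let $\bx$ and $\by$ be obtained from $\bw^m$ by deleting one symbol from a run in $U$ and from a run in $V$, respectively. We call $(\bx,\by)$ a periodic pair of period $p$.
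\end{definition}

By Lemma~\ref{lm:normal}, a periodic pair with $m>2$ has $\dc(\bx,\by)=1$. Let $r$ be the number of runs of the circular sequence $\bw$, so that $\bw^m$ has $r$ classes of $m$ runs each. Let $\cF_t$ be the set of circular sequences obtained from $\bw^m$ by $t+1$ deletions, at least one in a run of $U$ and at least one in a run of $V$. Then $\cF_t\subseteq\Dc_t(\bx)\cap\Dc_t(\by)$.

\begin{lemma}
\label{lm:F}
For fixed $t\ge1$, uniformly over all periodic pairs, $|\cF_t|=m^tG_t(r)/(t+1)!+O(n^{t-1})$.
\end{lemma}
\begin{proof}
The result of the deletions depends only on the runs in which they occur. There are $m^{t+1}G_t(r)$ ordered $(t+1)$-tuples of runs with an entry in $U$ and an entry in $V$. Call such a tuple \emph{degenerate} if two of its entries are equal, or adjacent, or related by a rotation of order at most $t+1$.

To count degenerate tuples, fix a coordinate in $U$, a coordinate in $V$, and the two related coordinates. Either related entry determines the other up to $O(1)$ choices. If the related coordinates are the two fixed first, there are $O(mn^{t-1})$ tuples. Otherwise there are $O(m^2n^{t-2})$ tuples. The $m$ rotations act freely on tuples and preserve both degeneracy and the resulting circular sequence. Hence degenerate tuples account for $O(n^{t-1})$ elements of $\cF_t$.

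For a nondegenerate tuple, the last positions of its runs form a reduced set, and no nontrivial rotation fixes this set. So each class of these sets comes from exactly $m(t+1)!$ tuples, and there are $m^tG_t(r)/(t+1)!-O(n^{t-1})$ classes. This proves the upper bound. If $m>2t+2$, the lower bound follows from Lemma~\ref{lm:normal}. If $m\le 2t+2$, it is trivial, because the main term is $O(n^{t-1})$ by~\eqref{eq:G}.
\end{proof}

For $t=1$, the whole intersection can be counted exactly.

\begin{lemma}
\label{lm:exact}
Let $m>4$. Every periodic pair satisfies $|\Dc_1(\bx)\cap\Dc_1(\by)|\le m+2$. The maximum over periodic pairs of period $p$ equals $m-1$ for $p\in\{2,3\}$, $m+1$ for $p=5$, and $m+2$ for odd $p\ge7$.
\end{lemma}
\begin{proof}
The ball $\Dc_1(\bx)$ consists of the results of two deletions from $\bw^m$, at least one of them in a run of $U$. The same holds for $\by$ and $V$. The pairs formed by a run in $U$ and a run in $V$ fall into $m$ classes. Let $\kappa$ be the number of these classes in which the two runs are adjacent.

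Let $p=2$. Then $\kappa=2$, and deleting two adjacent symbols gives $(01)^{m-1}$. Any two nonadjacent positions form a reduced set. By Lemma~\ref{lm:normal}, the intersection has $(m-2)+1$ elements.

Let $p\ge3$. Then $\bw^m$ has runs of length at least two, which we call \emph{long}. A \emph{chain} is the list of consecutive runs from one long run to the next, both included. Two deletions can occur in three ways.
\begin{itemize}
\item They occur in two distinct nonadjacent runs. The result is given by the reduced set of the last positions of these runs.
\item They occur in one long run. The result is given by the reduced set of its last two positions.
\item They occur in two adjacent runs. These lie in a unique chain, and the effect is to shorten the alternating substring of that chain by two. The result depends only on the chain. It is given by the reduced set of the last positions of the last two runs of the chain.
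\end{itemize}
By Lemma~\ref{lm:normal}, the distinct results correspond to the classes of nonadjacent pairs, of long runs, and of chains. Such a result lies in both balls exactly when the pair, run, or chain includes a run of $U$ and a run of $V$. Therefore
\[
|\Dc_1(\bx)\cap\Dc_1(\by)|=m-\kappa+\chi,
\]
where $\chi$ is the number of classes of chains that meet both $U$ and $V$. A run lies in at most two chains, so $\chi\le2$.

If $p=3$, then $\kappa=2$ and $\chi=1$. If $p=5$ and $r=2$, then $\kappa=2$. If $p=5$ and $r=4$, there is only one class of chains, so $\chi\le 1$. Finally, take $\bw=0\,0\,1\,0^{p-4}\,1$ for odd $p\ge5$, and let $U,V$ be the two classes of runs of zeros. Then $\kappa=0$, while $\chi=1$ for $p=5$ and $\chi=2$ for $p\ge7$.
\end{proof}

\begin{theorem}
The lower bounds in Theorems~\ref{thm:d}, \ref{thm:1t}, and~\ref{thm:11} hold.
\end{theorem}
\begin{proof}
For Theorem~\ref{thm:d}, use Lemma~\ref{lm:lower}.

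For Theorem~\ref{thm:1t}, let $p\geq 2$ divide $n+1$. If $m=(n+1)/p\le2$, the term for $p$ is $O(n^{t-1})$. Otherwise apply Lemma~\ref{lm:F} with $\bw=01$ if $p=2$, with $\bw=0(01)^{(p-1)/2}$ if $p$ is odd, and with $\bw=00(01)^{(p-2)/2}$ if $p\ge4$ is even. Each of these is primitive and has $r_p$ runs.

For Theorem~\ref{thm:11}, use Lemma~\ref{lm:exact} with $p=p_0$, noting that $m\ge\sqrt{n+1}$.
\end{proof}

\section{The upper bound}
\label{sec4}

In this section, we show that the preceding constructions cannot be improved. Throughout, $\bx,\by\in\mathbb{F}_2^n$ satisfy $\dc(\bx,\by)\ge d\geq 1$, and we write
\[
k=t-d,\qquad \cX=\Dc_t(\bx)\cap\Dc_t(\by),\qquad \cZ=\Dc_d(\bx)\cap\Dc_d(\by).
\]

\begin{theorem}
\label{thm:upper}
The upper bounds in Theorems~\ref{thm:d}, \ref{thm:1t}, and~\ref{thm:11} hold.
\end{theorem}

The proof uses three lemmas, which are proved in Appendices~\ref{APP-A}, \ref{APP-B}, and~\ref{APP-C}. The first reduces the problem to the set $\cZ$.

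\begin{lemma}
\label{lm:reduce}
We have $|\cX|\le|\Dc_k(\cZ)|+O(n^k)$.
\end{lemma}

The second describes $\cZ$ when it is large. Its constant does not depend on the period $p$, which may grow with $n$.

\begin{lemma}
\label{lm:structure}
For every integer $R>d$ there is a constant $K=K(d,R)$ with the following property. If $|\cZ|>K$, then there is a primitive $\bw$ of length $p\ge2$ such that $\bw^R$ is a substring of both circular sequences $\bx$ and $\by$, and all but at most $K$ elements $\bz\in\cZ$ satisfy
\begin{equation}
\bz\sim\bw^m\setminus(I\cup J),\qquad \bw^m\setminus I\preceq\bx,\qquad \bw^m\setminus J\preceq\by\label{eq:regular}
\end{equation}
for some $m\ge R$ and some disjoint reduced sets $I,J\subset\mathbb{Z}_{mp}$.
\end{lemma}

Take $R=18d\binom{2d}{d}$, and suppose that $|\cZ|>K$. Call $m\geq R$ \emph{active} if it occurs in~\eqref{eq:regular} for some $\bz\in\cZ$. Let $a_m$ be the least size of a set $I$, reduced or not, with $\bw^m\setminus I\preceq\bx$. Let $\cI_m$ be the family of reduced sets of size $a_m$ with this property. Define $b_m$ and $\cJ_m$ in the same way from $\by$. Both families are closed under rotations.

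\begin{lemma}
\label{lm:active}
For every active $m$, the following hold.
\begin{enumerate}
\item $a_m+b_m=mp-n+d$ and $a_m,b_m\le d$. Moreover, $I\in\cI_m$ and $J\in\cJ_m$ in~\eqref{eq:regular}.
\item Every member of $\cI_m$ is disjoint from every member of $\cJ_m$.
\item $\cI_m$ has at most $\binom{d+a_m-b_m}{a_m}$ classes, and $\cJ_m$ has at most $\binom{d-a_m+b_m}{b_m}$ classes.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each element of $\cZ$ contributes at most $\binom nk$ elements to $\Dc_k(\cZ)$. So if $|\cZ|=O(1)$, then $|\cX|=O(n^k)$ by Lemma~\ref{lm:reduce}. This suffices for all three theorems, since the value in Theorem~\ref{thm:11} for composite $n+1$ is at least $\sqrt{n+1}-1$. We may therefore assume that $|\cZ|>K$.

By Lemma~\ref{lm:active}, there are $O(1)$ active values of $m$, and those with $a_m=0$ or $b_m=0$ account for $O(1)$ elements of $\cZ$. Call an active $m$ \emph{essential} if $a_m,b_m\ge1$. Let $\cZ^*$ be the set of elements of $\cZ$ that satisfy~\eqref{eq:regular} with an essential $m$. Then $|\cZ\setminus\cZ^*|=O(1)$, and
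\begin{equation}
|\cX|\le|\Dc_k(\cZ^*)|+O(n^k).\label{eq:star}
\end{equation}
We may assume that an essential $m$ exists. Three subcases remain:
\begin{itemize}
\item (a) $d=1$;
\item (b) $d\ge2$ and $p=2$;
\item (c) $d\ge2$ and $p\ge3$.
\end{itemize}
They are settled by Lemmas~\ref{lm:a}, \ref{lm:b}, and~\ref{lm:c}, respectively.
\end{proof}

\subsection{The proof of the subcase $(a)$}

\begin{lemma}
\label{lm:a}
In subcase (a), $n+1$ is composite, and $|\cX|$ satisfies the upper bounds of Theorems~\ref{thm:1t} and~\ref{thm:11}.
\end{lemma}
\begin{proof}
An essential $m$ has $a_m=b_m=1$. Thus $mp=n+1$, so $m$ is unique, and $n+1$ is composite because $m\ge R$. By Lemma~\ref{lm:active}, $\cI_m$ and $\cJ_m$ are two different classes of reduced singletons. A reduced singleton is the last position of a run. Comparing lengths, we see that $(\bx,\by)$ is, up to cyclic shifts, a periodic pair of period $p$. Moreover, $\Dc_{t-1}(\cZ^*)\subseteq\cF_t$.

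The number $r$ of runs of $\bw$ is even. If $p\ge3$, then $r<p$, because $\bw$ is primitive. Hence $r\le r_p$, and the bound of Theorem~\ref{thm:1t} follows from~\eqref{eq:star}, Lemma~\ref{lm:F}, and the monotonicity of $G_t$.

Now let $t=1$. If $p=p_0$, the bound of Theorem~\ref{thm:11} is given by Lemma~\ref{lm:exact}. If $p>p_0$, that lemma gives $|\cX|\le (n+1)/(p_0+1)+2$. This is at most the claimed value when $p_0\ge7$, and also when $p_0\le5$ and $n$ is large.
\end{proof}

\subsection{The proof of the subcase $(b)$}

\begin{lemma}
\label{lm:b}
In subcase (b), $|\cX|$ satisfies the upper bound of Theorem~\ref{thm:d}.
\end{lemma}
\begin{proof}
We may take $\bw=01$. We first show that $a_m-b_m$ is the same for all active $m$.

A \emph{repeat} is a pair of equal, cyclically adjacent symbols. Let $\bx$ and $\by$ have $\alpha$ and $\beta$ repeats, where $\alpha\ge\beta$ without loss of generality. Then $\alpha\equiv\beta\equiv n\pmod2$. One insertion or deletion changes the number of repeats by one. For an active $m$, the sequence $\bx$ arises from $(01)^m$ by $a_m$ deletions and $d-b_m$ insertions, and similarly for $\by$. Hence
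\begin{equation}
\alpha\le d+a_m-b_m,\qquad \beta\le d-a_m+b_m.\label{eq:rep}
\end{equation}

Shortening runs of $\bx$ by a total of $(\alpha+\beta)/2$ symbols leaves a sequence with $(\alpha-\beta)/2$ repeats. Inserting the opposite symbol into each of these repeats gives $(01)^{(n-\beta)/2}$, which is also obtained from $\by$ by shortening runs. Thus $d\le\dc(\bx,\by)\le(\alpha+\beta)/2$, and both inequalities in~\eqref{eq:rep} are equalities. Consequently $a_m-b_m=e$ for all active $m$, where $e=\alpha-d\geq 0$ and $e\equiv n-d\pmod 2$.

An essential $m$ is determined by $b=b_m\in[d-e]$; in particular, $e\le d-1$. The corresponding elements of $\Dc_k(\cZ^*)$ have the form $(01)^m\setminus(I\cup J\cup F)$, with $I\in\cI_m$, $J\in\cJ_m$, and $F$ a set of $k$ further positions. We may take $I$ from a fixed system of representatives of the at most $\binom{d+e}{b+e}$ classes in $\cI_m$.

\textbf{Case 1}: $b\ge2$. There are at most $\binom{d+e}{b+e}\binom{d-e}{b}\,m\binom{2m}{k}$ choices of $(I,J,F)$.

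\textbf{Case 2}: $b=1$ and $e\ge1$. By Lemma~\ref{lm:active}(2), the singletons in $\cJ_m$ all carry the same symbol. So there are at most $\binom{d+e}{e+1}\big[\binom{2m}{k+1}-\binom{m}{k+1}\big]$ choices of $(I,J\cup F)$.

\textbf{Case 3}: $b=1$ and $e=0$. The set $I\cup J\cup F$ has $k+2$ elements and, by Lemma~\ref{lm:active}(2), includes a zero and a one. A set of this size has a stabilizer of order at most $k+2$, and only $O(n^{(k+2)/2})=O(n^{k+1})$ such sets have a nontrivial stabilizer. So there are at most $\frac1m\big[\binom{2m}{k+2}-2\binom{m}{k+2}\big]+O(n^k)$ classes.

By \eqref{eq:Ce}--\eqref{eq:c3} and~\eqref{eq:star}, we get $|\cX|\le C_e\,n^{k+1}/k!+O(n^k)$. It remains to prove that $C_1\ge C_2\ge\dots\ge C_{d-1}$, and that $C_0\ge C_2$ when $d\ge3$.

The number $S_e$ counts the $d$-subsets of $[2d]$ with at least two elements in $[d-e]$. The number $S_e'=S_e+\binom{d+e}{e+1}$ counts those that have at least two elements in $[d-e]$ or contain $1$. Both are nonincreasing in $e$. With $\lambda=\theta/(k+1)\le\frac12$, we have
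\[
C_e=\left(\tfrac12-\lambda\right)S_e+\lambda S_e'\qquad(e\ge1),
\]
which proves the first claim. For the second, note that
\[
S_0-S_2'=\binom{d+2}{2}+(d-3)\binom{d+2}{3}-d^2-1.
\]
This is $0$ for $d=3$, and is at least $\binom{d+3}{3}-d^2-1>0$ for $d\ge4$. Hence $C_2\le S_2'/2\le S_0/2\le C_0$.
\end{proof}

\subsection{The proof of the subcase $(c)$}

\begin{lemma}
\label{lm:c}
In subcase (c), $|\cX|\le\min\{C_0,C_1\}\,n^{k+1}/k!+O(n^k)$.
\end{lemma}
\begin{proof}
We first prove that
\begin{equation}
|\cZ^*|\le B\,\frac np+O(1),\qquad\text{where}\quad
B=\begin{cases}
3, & d=2,\ p\le4,\\
4, & d=2,\ p\ge5,\\
13, & d=3,\\
52, & d=4,\\
\binom{2d}{d}, & d\ge5.
\end{cases}\label{eq:B}
\end{equation}

Let $d\le4$. By Lemma~\ref{lm:active}, an essential $m$ is at most $(n+d)/p$ and accounts for at most $m\,T(a_m,b_m)$ elements of $\cZ^*$, where $T(a,b)=\binom{d+a-b}{a}\binom{d-a+b}{b}$. The largest values of $T(a,b)$ with $1\le a,b\le d$ and a given sum $a+b$ are
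\[
\begin{array}{c|ccccccc}
a+b & 2&3&4&5&6&7&8\\ \hline
d=2 & 4&3&1&&&&\\
d=3 & 9&12&10&4&1&&\\
d=4 & 16&30&40&35&16&5&1
\end{array}
\]
The sums $a_m+b_m$ for different $m$ differ by at least $p\ge3$. Hence $\sum_m T(a_m,b_m)$ is at most $4$, $13$, and $52$ in the three rows. If $p\in\{3,4\}$, then $\bw$ has two runs, so there are only two classes of reduced singletons. When $a_m=b_m=1$, each of $\cI_m$ and $\cJ_m$ is then a single class by Lemma~\ref{lm:active}(2). So for $d=2$ and $p\le 4$, the entry $4$ may be replaced by $1$. This proves~\eqref{eq:B} for $d\le4$.

Let $d\ge5$. We count pairs consisting of an occurrence of $\bw\bw$ in $\bx$ and an occurrence of $\bw\bw$ in $\by$. By Proposition~\ref{prp:words}, two occurrences in one sequence start at least $p$ apart, so there are at most $(n/p)^2$ pairs. For $\bz\in\cZ^*$, fix a representation~\eqref{eq:regular} and embeddings of $\bz$ in $\bx$ and $\by$. Of the $m$ cyclic occurrences of $\bw\bw$ in $\bw^m$, at most $4d$ meet $I\cup J$, and at most $4d$ others are interrupted in $\bx$ or in $\by$. Thus $\bz$ gives at least $m-8d\ge n/p-9d$ pairs. On the other hand, if we cut $\bx$ and $\by$ at the starts of the two occurrences, Proposition~\ref{prp:binom} shows that a pair comes from at most $\binom{2d}{d}$ elements $\bz$. Since $n/p\ge R\ge18d$,
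\[
|\cZ^*|\le\binom{2d}{d}\frac{(n/p)^2}{n/p-9d}\le\binom{2d}{d}\left(\frac np+18d\right).
\]
This completes the proof of~\eqref{eq:B}.

As $\bw$ has at most $p-1$ runs, an element of $\cZ^*$ has at most $(1-1/p)(n+d)$ runs. A circular sequence with $\rho$ runs has a $k$-deletion ball of size at most $\binom{\rho+k-1}{k}$. By~\eqref{eq:star} and~\eqref{eq:B},
\[
|\cX|\le B\gamma\,\frac{n^{k+1}}{k!}+O(n^k),\qquad \gamma=\frac1p\left(1-\frac1p\right)^k.
\]
Here $\gamma\le\frac13$ always, $\gamma\le\frac29$ for $k=1$, and $\gamma\le\frac4{27}$ for $k\ge2$. Also, $\gamma\le k^k/(k+1)^{k+1}\le\frac1{2(k+1)}$ for $k\ge1$. We check that $B\gamma\le C$, where $C=\min\{C_0,C_1\}$.

\textbf{Case 1}: $d=2$. Here $C_0=\frac12+\frac{2\theta}{(k+1)(k+2)}$ and $C_1=\frac{3\theta}{k+1}$.
\begin{itemize}
\item For $k=0$, $B\gamma\le\max\{1,\frac45\}=1=C$.
\item For $k=1$, $B\gamma\le\max\{\frac23,\frac{16}{25}\}<\frac34=C$.
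\item For $k=2$, $B\gamma\le\frac{16}{27}<\frac{31}{48}=C$.
\item For $k\ge3$, $B\gamma\le\frac2{k+1}\le\min\{\frac12,\frac{3\theta}{k+1}\}\le C$.
\end{itemize}

\textbf{Case 2}: $d=3$. Here $C_0>5$ and $C_1=2+\frac{6\theta}{k+1}$. For $k=0$, $k=1$, and $k\ge2$, the required inequality follows from $\frac{13}{3}<5$, $\frac{26}{9}<\frac{17}{4}$, and $\frac{52}{27}<2$, respectively.

\textbf{Case 3}: $d=4$. Here $B\gamma\le\frac{52}{3}<\frac{35}{2}\le C$.

\textbf{Case 4}: $d\ge5$. Put $H_d=(d+1)+(d-1)\binom{d+1}{2}$. Since $H_d\ge d^2+1$, we have $C\ge\frac12\big[\binom{2d}{d}-H_d\big]$. Now $3H_5=198\le\binom{10}{5}$. When $d\geq 5$ increases by one, $H_d$ at most doubles and $\binom{2d}{d}$ at least triples. Hence $3H_d\le\binom{2d}{d}$, and $C\ge\frac13\binom{2d}{d}\ge B\gamma$.
\end{proof}

Lemma~\ref{lm:structure} also shows that very few sequences are responsible for the larger order of growth.

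\begin{corollary}
\label{cor:code}
Fix $1\le d\le t$ and $\varepsilon>0$. For large $n$, all but at most $2^{\varepsilon n}$ sequences $\bx\in\mathbb{F}_2^n$ satisfy $|\Dc_t(\bx)\cap\Dc_t(\by)|=O(n^{t-d})$ for every $\by$ with $\dc(\bx,\by)\ge d$. The implied constant depends on $d$, $t$, and $\varepsilon$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lm:structure} with $R>\max\{d,2/\varepsilon\}$. If $|\cZ|\le K$, the bound follows from Lemma~\ref{lm:reduce}. Otherwise, by~\eqref{eq:regular}, a cyclic shift of $\bx$ arises by at most $2d$ insertions and deletions from a power of a sequence of length at most $n/R$. There are at most $2^{n/R}n^{O(1)}$ such $\bx$.
\end{proof}

\section{Conclusion}
\label{sec5}

We studied the reconstruction of binary circular sequences over deletion channels. For all fixed $1\le d\le t$, we determined $\Nc(n,d,t)$ up to an error $O(n^{t-d})$. This gives the leading term whenever $d\ge2$ or $n+1$ is composite. For $d=t=1$ and large composite $n+1$, we found the exact value. By Corollary~\ref{cor:code}, removing the nearly periodic codewords from a code restores the bound $O(n^{t-d})$ known for ordinary sequences.

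When $d=1$ and $n+1$ is prime, we obtained only the order $\Theta(n^{t-1})$, and the exact value of $\Nc(n,1,1)$ is open. The lower-order terms for $d\ge2$, beginning with those of $\Nc(n,3,4)$, and the case of larger alphabets are also open.

\appendices

\section{Proof of Lemma~\ref{lm:reduce}}\label{APP-A}

\begin{proof}
Every element of $\cX$ has a representative $\bu$ that is an ordinary common subsequence of $\bx$ and of some cyclic shift $\by'$ of $\by$. Extend $\bu$ to a maximal common subsequence $\bv$ of $\bx$ and $\by'$. Then $|\bv|=n-s$ with $d\le s\le t$.

If $s=d$, then $\bu\in\Dc_k(\cZ)$. For $s>d$, there are at most $n$ choices of $\by'$, at most $\binom{2s}{s}$ choices of $\bv$ by Proposition~\ref{prp:binom}, and at most $\binom{n}{t-s}$ choices of $\bu$. Therefore
\[
|\cX\setminus\Dc_k(\cZ)|\le n\sum_{s=d+1}^{t}\binom{2s}{s}\binom{n}{t-s}=O(n^{k}).\qedhere
\]
\end{proof}

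\section{Proof of Lemma~\ref{lm:structure}}\label{APP-B}

Two nearby alignments of $\bx$ and $\by$ force both sequences to be periodic away from a bounded number of marked positions. In all but boundedly many alignments, the marks of $\bx$ are far from those of $\by$, so the defects of each sequence face a periodic part of the other. We make this precise in five steps.

\begin{proof}
\textbf{Step 1: offsets.} Extend $\bx$ and $\by$ to sequences of period $n$ indexed by $\mathbb{Z}$. Call $s$ an \emph{offset} if $\bx_{[1,n]}$ and $\by_{[s+1,s+n]}$ have a common subsequence of length $n-d$. Let $\cS\subseteq\mathbb{Z}_n$ be the set of offsets modulo $n$. Every element of $\cZ$ arises from some offset. Since $\dc(\bx,\by)\ge d$, Proposition~\ref{prp:binom} shows that each offset gives at most $\binom{2d}{d}$ elements of $\cZ$.

Embed such a common subsequence in both sequences and extend periodically. This gives an \emph{alignment} for $s$, namely an increasing partial map $f$ on $\mathbb{Z}$ with
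\[
f(i+n)=f(i)+n,\qquad y_{f(i)}=x_i,\qquad |f(i)-i-s|\le d,
\]
whose domain and range each omit $d$ residues modulo $n$.

Let $\cS_0$ be a maximal subset of $\cS$ whose elements are at pairwise cyclic distances greater than $2d$. Every offset is within $2d$ of $\cS_0$, so $|\cZ|\le(4d+1)\binom{2d}{d}|\cS_0|$. By taking $K$ large, we may assume that $|\cS_0|>16d$. Let $g$ be the least distance between two elements of $\cS_0$, and put $P=2g$. Then
\begin{equation}
g>2d,\qquad n>8dP.\label{eq:P}
\end{equation}
For a sequence of length at least $2P$ with a period at most $P$, define its \emph{root} as the lexicographically least of the primitive sequences given by Proposition~\ref{prp:words}(2). All its substrings of length at least $2P$ have the same root.

\textbf{Step 2: marks.} Choose alignments $f_1$ and $f_2$ for two offsets $s_0$ and $s_0+g$, and let $h=f_1^{-1}\circ f_2$. Where $h$ is defined, $x_{h(i)}=x_i$ and $|h(i)-i-g|\le2d$, so $1\le h(i)-i\le P$. The domain and the range of $h$ each omit between $d$ and $2d$ residues.

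Call $i$ a \emph{mark} of $\bx$ unless $h(i)$ and $h(i+1)$ are both defined and $h(i+1)=h(i)+1$. Modulo $n$, there is at least one mark and there are at most $6d$. On an interval without marks, $h(i)-i$ is constant, so $\bx$ has a period at most $P$ there. Using $f_2\circ f_1^{-1}$, define the marks of $\by$, which have the same properties.

Put $L=(2d+1)(R+2)$. Call an offset $s$ \emph{bad} if $|i+s-j|\le(L+2)P$ for some mark $i$ of $\bx$ and some mark $j$ of $\by$. The bad offsets lie in at most $36d^2$ arcs of $\mathbb{Z}_n$, each of length at most $4(L+2)g$. Every offset is within $2d$ of $\cS_0$, and the elements of $\cS_0$ are at least $g$ apart. So the number of bad offsets is at most a constant $K_1=K_1(d,R)$. We take $K>K_1\binom{2d}{d}$. Then fewer than $K$ elements of $\cZ$ arise from bad offsets, and at least two elements arise from other offsets.

\textbf{Step 3: a common root.} Let $\bz\in\cZ$ arise from an alignment $f$ for an offset $s$ that is not bad. Color the marks of $\bx$ red, and color $j-s$ blue for every mark $j$ of $\by$. Around $\mathbb{Z}_n$, the colored points form maximal groups of one color, alternately red and blue. Consecutive groups are separated by a \emph{gap} of at least $(L+2)P$ uncolored positions.

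Remove $P$ positions from each end of a gap. Apart from at most $d$ positions where $f$ is undefined, the rest splits into at most $2d+1$ intervals on which $f$ is a translation. One of them has length at least $(LP-d)/(2d+1)\ge(R+1)P$. Choose one such interval in each gap and call it a \emph{link}. A link contains no mark of $\bx$, so its content has a root. Its image in $\by$ has the same content. Since $P>d$, the point $f(i)-s$ lies in the same gap as $i$ for every $i$ in a link.

If two consecutive links enclose a blue group, they lie in one interval of $\bx$ without marks. If they enclose a red group, their images lie in one interval of $\by$ without marks. In both cases they have the same root. Hence all links have a common root $\bw$, of length $p\le P$, and each link contains an occurrence of $\bw^R$.

Cut $\bx$ at the end of one such occurrence in each link, and cut $\by$ and $\bz$ at the corresponding places. This gives
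\[
\bx\sim\bx^{(1)}\cdots\bx^{(\nu)},\qquad \by\sim\by^{(1)}\cdots\by^{(\nu)},\qquad \bz\sim\bz^{(1)}\cdots\bz^{(\nu)}.
\]
Here $\bz^{(i)}$ arises from each of $\bx^{(i)}$ and $\by^{(i)}$ by at most $d$ deletions, and all three end with $\bw^R$. Give the index $i$ the color of the group between its two cuts. If $i$ is blue, then $\bw\bx^{(i)}$ is a substring of $\bw^\infty$ that begins and ends with $\bw$. So $\bx^{(i)}$ is a power of $\bw$, by Proposition~\ref{prp:words}(1). Likewise, if $i$ is red, then $\by^{(i)}$ is a power of $\bw$.

\textbf{Step 4: the sets $I$ and $J$.} Embed $\bz^{(i)}$ in $\bw^\infty$ by taking each symbol at the earliest available position. Since $\bz^{(i)}$ arises from a power of $\bw$ by at most $d$ deletions, at most $d$ positions are skipped. As $R>d$, one of the last $R$ copies of $\bw$ in $\bz^{(i)}$ is embedded contiguously. By Proposition~\ref{prp:words}(1), it lands on one of the concatenated copies, and the later copies follow without skips. So the embedding ends at a position $c_ip$, and $\bz^{(i)}=\bw^{c_i}\setminus E_i$, where $E_i$ is reduced and avoids the last position. Moreover, $c_i$ is the least exponent for which $\bz^{(i)}$ is a subsequence of $\bw^{c_i}$. Hence $\bw^{c_i}$ is a prefix of $\bx^{(i)}$ when $i$ is blue, and of $\by^{(i)}$ when $i$ is red.

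Let $m=c_1+\dots+c_\nu\ge R$, and regard each $E_i$ as a set of positions in $\bw^m=\bw^{c_1}\cdots\bw^{c_\nu}$. Let $I$ be the union of the $E_i$ with $i$ red, and $J$ the union of those with $i$ blue. These sets are disjoint and reduced, and $\bz\sim\bw^m\setminus(I\cup J)$. The $i$-th block of $\bw^m\setminus I$ is $\bz^{(i)}$ for red $i$ and $\bw^{c_i}$ for blue $i$. In both cases it is a subsequence of $\bx^{(i)}$. Thus $\bw^m\setminus I\preceq\bx$, and symmetrically $\bw^m\setminus J\preceq\by$. This is~\eqref{eq:regular}.

\textbf{Step 5: $\bw$ does not depend on $\bz$.} The sequence $\bw^m\setminus I$ has length $n-d+|J|\le n$, so $|J|\le d$, and similarly $|I|\le d$. Hence the circular sequence $\bx$ arises from $\bw^m$ by at most $2d$ insertions and deletions. It follows that at most $4dP$ of its $n$ substrings of length $2P$ fail to be substrings of $\bw^\infty$. By~\eqref{eq:P}, more than half of these $n$ substrings have the root $\bw$. This determines $\bw$.

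Finally, if $p=1$, then every $\bz$ treated in Steps 3 and 4 equals $\bw^{n-d}$. There are at least two such elements by Step 2, so $p\ge2$.
\end{proof}

\section{Proof of Lemma~\ref{lm:active}}\label{APP-C}

\begin{proof}
Let $I',J'$ be any sets with $\bw^m\setminus I'\preceq\bx$ and $\bw^m\setminus J'\preceq\by$. Then $\bw^m\setminus(I'\cup J')$ is a common circular subsequence of $\bx$ and $\by$. Since $\dc(\bx,\by)\ge d$,
\begin{equation}
|I'\cup J'|\ge mp-n+d.\label{eq:union}
\end{equation}
In particular, $a_m+b_m\ge mp-n+d$. The sets in~\eqref{eq:regular} satisfy $|I|+|J|=mp-n+d$, so $|I|=a_m$ and $|J|=b_m$. The sequence $\bw^m\setminus I$ has length $n-d+b_m\le n$, so $b_m\le d$, and similarly $a_m\le d$. This proves (1). Part (2) follows from (1) and~\eqref{eq:union}.

For (3), suppose that $\cI_m$ contains $\binom{d+a_m-b_m}{a_m}+1$ sets in distinct classes. As $m\ge R>2d$, they give distinct circular sequences by Lemma~\ref{lm:normal}. For each of these sets $I$, fix an embedding of $\bw^m\setminus I$ in $\bx$. It omits $d-b_m$ positions of $\bx$.

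Fix $R$ consecutive copies of $\bw$ in $\bx$. For a given $I$, at most $d-b_m$ of these copies contain an omitted position, and at most $a_m$ others are interrupted in $\bw^m$ by a position of $I$. Since $R>2d\big[\binom{2d}{d}+1\big]$, some copy is matched to consecutive positions of $\bw^m$ for all the chosen sets. By Proposition~\ref{prp:words}(1), we can rotate each $I$ so that this copy is matched to the first copy of $\bw$ in $\bw^m$.

Let $\bx'$ be the cyclic shift of $\bx$ that starts with this copy. The sequences $\bw^m\setminus I$ are now distinct ordinary common subsequences of $\bx'$ and $\bw^m$. They are longest ones, by the definition of $a_m$, and they arise by $d-b_m$ deletions from $\bx'$ and $a_m$ deletions from $\bw^m$. This contradicts Proposition~\ref{prp:binom}. The bound for $\cJ_m$ follows by symmetry.
\end{proof}

\end{document}
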